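\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Int}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\replaceall}{\mathsf{replaceAll}}
\newcommand{\reverse}{\mathsf{reverse}}
\newcommand{\indexof}{\mathsf{indexOf}}
\newcommand{\length}{\mathsf{length}}
\newcommand{\substring}{\mathsf{substring}}
\newcommand{\cutop}{\mathsf{cut}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\slint}{\ensuremath{\mathrm{SL}_{\mathrm{int}}}}
\newcommand{\expspace}{\textup{\textsc{expspace}}}

\title{A Simple Proof that Path Feasibility of Straight-Line String Programs with Integers is in EXPSPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chen, Hague, He, Hu, Lin, R\"ummer and Wu showed that path feasibility is decidable in exponential space for straight-line string programs with concatenation, reverse, functional finite transducers, replaceAll (with a regular pattern and a constant replacement), substring, length, indexOf (with a constant pattern), regular constraints and linear integer arithmetic. We give a short, elementary proof of this theorem. All variables are kept in one string, on which the program acts only through transducers and the map that appends to a string its reverse. Two product constructions then reduce the problem to finding a path in a graph with vector costs, and a pigeonhole argument bounds the length of that path. Beyond textbook operations on automata, the only result we import is Savitch's theorem. The proof does not need the transducers to be functional.
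\end{abstract}

\section{Introduction}\label{sec:intro}

Programs that handle strings also handle integers: they measure strings, search them, and cut them at computed positions. Symbolic execution of such a program leads to the \emph{path feasibility problem}, which asks whether some input passes a given sequence of assignments and assertions. Some restriction on the constraints is needed. With unrestricted transducers the problem is undecidable~\cite{LB16}, and undecidability has recently been announced even for word equations with length constraints~\cite{WEL26}.

A successful restriction is that the program be \emph{straight-line}, that is, in single static assignment form. Lin and Barcel\'o~\cite{LB16} proved that the straight-line fragment with concatenation and transducers is \expspace-complete, and that length and $\indexof$ constraints can be added within the same bound. Chen et al.~\cite{CHL+19} extended the bound to a fragment with transducers, $\reverse$ and length constraints. Two further procedures, that of Zhu, Akama and Minamide~\cite{ZAM19} and that for chain-free constraints~\cite{AAD+19}, combine the string constraints into a transducer and then compute its Parikh image.

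Our subject is the class {\slint} of Chen, Hague, He, Hu, Lin, R\"ummer and Wu~\cite{CHH+20}, which has all these operations as well as $\substring$. Their main theorem is that its path feasibility problem is decidable, and in {\expspace}~\cite[Section~4.3]{CHH+20}. Their procedure, which is also the basis of an engine of the solver OSTRICH2~\cite{OSTRICH2}, propagates automata with cost registers backwards through the program. A pre-image is a finite union of products of such automata, together with linear terms that relate new registers to old ones. The proof has separate pre-image constructions for concatenation, $\reverse$, $\substring$ and transducers, and a dedicated automaton for $\indexof$. It ends with up to exponentially many automata and registers, to which it applies a small-model theorem for counter machines from~\cite{LB16}.

\smallskip
\noindent\emph{Contribution.}
We reprove this theorem, for the whole of {\slint} and with the same complexity bound, from three observations.
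\begin{enumerate}
\item Write the values of all variables in one string $w$. The \emph{mirror} map $w\mapsto ww^{(r)}$, which appends the reverse of $w$, supplies copies of every value in both directions. A transducer can carry out any assignment by picking from these copies. So only two kinds of operation are needed, and both are unary.
\item Under either operation, the pre-image of one automaton is again one automaton, obtained by a product construction, \emph{with the same registers}. Unions of products and the splitting of registers do not arise.
\item The number $d$ of registers therefore stays polynomial. The final automaton has doubly exponentially many states, and raising such a number to the power $2^d$ leaves it doubly exponential. Hence a very crude bound on the length of a shortest run is enough. It follows from the pigeonhole principle, with no theory of Parikh images or integer programming.
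\end{enumerate}
The argument also covers non-functional transducers, which the complexity bound of~\cite{CHH+20} excludes, although the fragments of~\cite{LB16,CHL+19} allow them. Our aim is the proof alone, and we make no claim about practical efficiency.

Several ingredients are borrowed. The automaton model and the backward direction come from~\cite{CHH+20,CHL+19}. Viewing a program as a composition of transductions of one string with separators is the approach of~\cite{ZAM19}, where the transductions are streaming string transducers. The mirror map is an instance of homomorphic replication~\cite{GS71}, and its pre-image construction is a familiar exercise, which with costs is the two-sweep case of the crossing-section construction in~\cite{FGM19}. Splitting a run into a short run and cycles is standard in work on Parikh images, where much sharper bounds are known~\cite{KT10}. Our pigeonhole lemma iterates the folklore one-dimensional case of the Steinitz argument (cf.~\cite{EW20}). What we add is the reduction to mirrors and transducers over a fixed set of registers, which makes these elementary tools sufficient.

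Section~\ref{sec:prel} fixes notation, Section~\ref{sec:logic} states the theorem, and Section~\ref{sec:dec} gives the procedure and its analysis. Three short appendices contain the transducer for $\replaceall$ and the proofs of the two propositions.

\section{Preliminaries}\label{sec:prel}

We write $[n]$ for $\{1,\dots,n\}$. Vectors in $\Int^d$ are compared coordinatewise. The \emph{norm} of a vector is the largest absolute value of an entry.

\smallskip
\noindent\emph{Strings.}
Let $\Sigma$ be a nonempty finite alphabet, let $\#\notin\Sigma$, and put $\Gamma=\Sigma\cup\{\#\}$. A string $w$ has length $|w|$ and reverse $w^{(r)}$, and its positions are numbered from $0$. The \emph{mirror} map on $\Gamma^*$ is $\mu(w)=ww^{(r)}$.

\smallskip
\noindent\emph{Automata models.}
Nondeterministic finite automata (NFAs) may have $\eps$-transitions. A nondeterministic finite transducer (NFT) $\cT$ has transitions $p\xrightarrow{a/a'}p'$, where the input label $a$ and the output label $a'$ are letters or $\eps$. We also write $\cT$ for the set of pairs (input, output) of its accepting runs. A transition with a longer output can be subdivided, so this model includes the transducers of~\cite{CHH+20}.

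\section{Straight-Line String Programs with Integer Data Type}\label{sec:logic}

The programs $S$, formulas $\varphi$ and integer terms $t$ of {\slint} are given by
\[
\begin{array}{lcl}
S&::=& x:=y\cdot z \mid x:=\replaceall_{e,u}(y)\mid x:=\reverse(y)\mid x:=\cT(y)\mid{}\\
&& x:=\substring(y,t_1,t_2)\mid \mathsf{assert}(\varphi)\mid S;S,\\
\varphi&::=& x\in\cA\mid t_1\ o\ t_2\mid\varphi\vee\varphi\mid\varphi\wedge\varphi,\\
t&::=& i\mid c\mid\length(x)\mid\indexof_v(x,i)\mid ct\mid t+t.
\end{array}
\]
The variables $x,y,z$ range over $\Sigma^*$ and $i$ ranges over $\Int$. The constants are $u\in\Sigma^*$, $v\in\Sigma^+$ and $c\in\Int$, and $o$ is one of $=,\neq,\le,\ge,<,>$. Further, $\cA$ is an NFA and $\cT$ an NFT over $\Sigma$, and $e$ is a regular expression with $\eps\notin\Lang(e)$. We abbreviate $\length(x)$ to $|x|$.

Programs must be in \textbf{single static assignment form}: no variable is assigned twice, and the string arguments $y,z$ of an assignment are assigned earlier or not at all. Variables that are never assigned are \emph{input variables}.

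\smallskip
\noindent\emph{Semantics.} Four operations need comment.
\begin{itemize}
\item $x:=\cT(y)$ requires $(y,x)\in\cT$.
\item $\replaceall_{e,u}(y)$ scans $y$ from the left. If a string of $\Lang(e)$ starts at the current position, it outputs $u$ and skips the longest such string. Otherwise it copies one letter.
\item $\substring(y,t_1,t_2)$ is $\eps$ if $t_1<0$, $t_1\ge|y|$ or $t_2\le0$. Otherwise it is the factor of $y$ of length $\min(t_2,|y|-t_1)$ that starts at position $t_1$.\footnote{The case $t_2<0$ is not spelled out in~\cite{CHH+20}. If it should block the execution instead, an extra assertion achieves this.}
\item $\indexof_v(x,i)$ is the least position $j\ge\max(i,0)$ at which an occurrence of $v$ in $x$ starts, and $-1$ if there is none.
\end{itemize}

\noindent\textbf{Path feasibility problem.}
Decide whether the variables of a given program have values that satisfy all its assignments and assertions. The alphabet and the automata are given explicitly, and integers are written in binary.

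\begin{theorem}[\cite{CHH+20}, for functional transducers]\label{thm:main}
The path feasibility problem for {\slint} is decidable and belongs to {\expspace}.
\end{theorem}

\section{A Decision Procedure for Path Feasibility}\label{sec:dec}

We recall the automaton model, give the two pre-image constructions, and then prove Theorem~\ref{thm:main}.

\subsection{Cost-Enriched Finite Automata}

\begin{definition}
A \emph{cost-enriched finite automaton (CEFA)} with $d$ registers is an NFA over $\Gamma$ whose transitions $q\xrightarrow{a,\vec c}q'$ carry a label $a\in\Gamma\cup\{\eps\}$ and a cost $\vec c\in\Int^d$. The cost of a run is the sum of the costs of its transitions. The language $\Lang(\cA)$ of a CEFA $\cA$ is the set of pairs $(w,\vec c)$ such that $\cA$ has an accepting run on $w$ of cost $\vec c$.
\end{definition}

This is the model of~\cite{CHH+20} with $\eps$-transitions added. We give every state an \emph{idle loop}, labelled $\eps,\vec 0$ in a CEFA and $\eps/\eps$ in an NFT. This changes no language or relation.

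\subsection{Pre-images under Transducers and the Mirror Map}

For a relation or map $R\subseteq\Gamma^*\times\Gamma^*$ and a set $L\subseteq\Gamma^*\times\Int^d$, let
\[
R^{-1}(L)=\{(w,\vec c)\mid (w,w')\in R\text{ and }(w',\vec c)\in L\text{ for some }w'\}.
\]

\begin{definition}\label{def:pre}
Let $\cA$ be a CEFA with states $Q$, initial states $I$ and final states $F$.
\begin{itemize}
\item Let $\cT$ be an NFT with states $P$, initial states $I'$ and final states $F'$. The CEFA $\cA^{\cT}$ has states $P\times Q$, initial states $I'\times I$, final states $F'\times F$, and transitions
\[
(p,q)\xrightarrow{a,\vec c}(p',q')\quad\text{for }p\xrightarrow{a/a'}p'\text{ in }\cT\text{ and }q\xrightarrow{a',\vec c}q'\text{ in }\cA.
\]
\item The CEFA $\cA^{\mu}$ has states $Q\times Q$, initial states $I\times F$, final states $\{(q,q)\mid q\in Q\}$, and transitions
\[
(p,q)\xrightarrow{a,\vec c+\vec c'}(p',q')\quad\text{for }p\xrightarrow{a,\vec c}p'\text{ and }q'\xrightarrow{a,\vec c'}q\text{ in }\cA.
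\]
\end{itemize}
\end{definition}

Thus $\cA^{\cT}$ feeds the output of $\cT$ to $\cA$, while $\cA^\mu$ follows a run of $\cA$ from both ends towards the middle.

\begin{proposition}\label{prop:pre}
If $R$ is an NFT or the mirror map, then $\Lang(\cA^R)=R^{-1}(\Lang(\cA))$.
\end{proposition}

See Appendix~\ref{app:pre} for the verification.

\subsection{The Decision Procedure}

Let $S$ be an {\slint} program. The procedure is nondeterministic and has five steps.

\smallskip
\noindent\textbf{Step I: Expressing all integers by lengths.}

We use an auxiliary assignment $(z_1,z_2,z_3):=\cutop(y)$, which chooses any three strings with $y=z_1z_2z_3$. Perform the following replacements in order, with fresh auxiliary variables each time.
\begin{enumerate}
\item Replace each $x:=\substring(y,t_1,t_2)$ by $(z_1,x,z_3):=\cutop(y)$, and assert
\[
\begin{array}{l}
\big((t_1<0\vee t_1\ge|y|\vee t_2\le0)\wedge|x|=0\big)\ \vee{}\\[2pt]
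\big(|z_1|=t_1\wedge|x|\le t_2\wedge(|x|=t_2\vee|z_3|=0)\big).
\end{array}
\]
The second line says that $x$ starts at $t_1$ and has length $\min(t_2,|y|-t_1)$. In the three cases listed in the first line, it can hold only if $x=\eps$. So the intended value of $x$ is allowed, and no other.

\item Every term $\indexof_v(x,i)$ now lies in an assertion. Replace it by a fresh integer variable $j$, append $(z_1,z_2,z_3):=\cutop(x)$ to the program, and assert both
\[
|z_1|=i\ \vee\ (i<0\wedge|z_1|=0)\ \vee\ (i>|x|\wedge|z_1|=|x|)
\]
and
\[
\begin{array}{l}
\big(z_2\in\Sigma^*v\setminus\Sigma^*v\Sigma^+\ \wedge\ j=|z_1|+|z_2|-|v|\big)\ \vee{}\\[2pt]
\big(z_2\in\Sigma^*\setminus\Sigma^*v\Sigma^*\ \wedge\ |z_3|=0\ \wedge\ j=-1\big).
\end{array}
\]
The first formula says that $z_1$ is the prefix that the search skips. The second says that either $z_2$ ends with the first occurrence of $v$ in the rest of $x$, or the rest contains no occurrence. So the intended value of $j$ is allowed, and no other. NFAs for the two languages come from the subset and product constructions.

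\item Replace each integer variable $i$ by $|y_i|-|y'_i|$, where $y_i$ and $y'_i$ are fresh input string variables.

\item Replace each $\replaceall_{e,u}$ by an equivalent NFT of at most exponential size. Such an NFT is known from~\cite{CCH+18}, and Appendix~\ref{app:replace} constructs one.
\end{enumerate}
These replacements preserve feasibility. The assignments that remain are concatenations, reversals, transductions and cuts. Number the variables $x_1,\dots,x_k$, with the input variables first and the others in order of assignment.

\smallskip
\noindent\textbf{Step II: Turning the assertions into one CEFA.}

Each comparison is now a conjunction or disjunction of at most two inequalities $\sum_i c_i|x_i|\ge b$ with integer coefficients. Rewrite it in this way. Then guess a set of atoms such that all assertions evaluate to true when exactly these atoms are true. Since assertions contain no negation, a valuation satisfies them iff it satisfies all atoms of some such set. The chosen atoms amount to
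\begin{equation}\label{eq:atoms}
x_i\in L_i\ \text{ for all }i\in[k],\qquad\text{and}\qquad\sum_{i\in[k]}|x_i|\,\vec c_i\ \ge\ \vec b.
\end{equation}
Here $L_i$ is the intersection of the languages chosen for $x_i$ (or $\Sigma^*$ if there are none), $d$ is the number of chosen inequalities, and $\vec c_i,\vec b\in\Int^d$.

Build a product NFA for each $L_i$, and concatenate these into an NFA for $\#L_1\#\cdots\#L_k\#$. Give cost $\vec c_i$ to the transitions of the $i$-th part that read a letter of $\Sigma$, and cost $\vec0$ to all other transitions. Call this CEFA $\cA$. Values $w_1,\dots,w_k$ satisfy~\eqref{eq:atoms} iff $\cA$ has an accepting run on $\#w_1\#\cdots\#w_k\#$ of cost at least $\vec b$.

\smallskip
\noindent\textbf{Step III: Turning the assignments into mirrors and transducers.}

When $x_1,\dots,x_h$ have received the values $w_1,\dots,w_h$, we call $w=\#w_1\#\cdots\#w_h\#$ the \emph{store}. If there are $h_0$ input variables, the initial stores are the strings in $\#(\Sigma^*\#)^{h_0}$. They are the outputs of an NFT that reads nothing.

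To execute an assignment on the store $w$, first apply $\mu$ three times. This gives eight blocks,
\[
w\;w^{(r)}\;w\;w^{(r)}\;w\;w^{(r)}\;w\;w^{(r)}.
\]
Then apply the following NFT. Each block contains $h+1$ separators $\#$, where $h$ depends only on the assignment. By counting separators in its state, the NFT knows which block and which variable it is reading. It copies block~1, continues its output according to the table, and ends its output with $\#$. All other input is read and discarded.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Assignment & Further output\\
\hline
$x:=y\cdot z$ & $y$ from block 3, then $z$ from block 5\\
$x:=\reverse(y)$ & $y^{(r)}$ from block 2\\
$x:=\cT(y)$ & the output of an accepting run of $\cT$ on $y$ from block 3\\
$(z_1,z_2,z_3):=\cutop(y)$ & $y$ from block 3, with two $\#$ inserted anywhere\\
\hline
\end{tabular}
\end{center}
The possible outputs are exactly the stores that the assignment can produce from $w$.

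Starting with the NFT for the initial stores, we thus obtain a sequence $R_1,\dots,R_m$ of NFTs and mirror maps, with four further members per assignment. Applied in this order to $\eps$, they produce exactly the stores $\#w_1\#\cdots\#w_k\#$ that satisfy all assignments. On any other string they produce nothing.

\smallskip
\noindent\textbf{Step IV: Taking pre-images.}

Define $\cB_m=\cA$ and $\cB_{j-1}=(\cB_j)^{R_j}$ for $j=m,\dots,1$. By Proposition~\ref{prop:pre}, $\Lang(\cB_0)$ consists of the pairs $(\eps,\vec c)$ such that $(w,\vec c)\in\Lang(\cA)$ for some store $w$ that satisfies all assignments. Therefore
\begin{quote}
$S$ is feasible iff, for some guess in Step II, $\cB_0$ has an accepting run of cost at least $\vec b$.
\end{quote}
The automaton $\cB_0$ still has $d$ registers. It is never written out.

\smallskip
\noindent\textbf{Step V: Guessing a short run.}

\begin{proposition}\label{prop:short}
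Let $\cB$ be a CEFA with $d$ registers and at most $N$ states. Let the integer $W\ge1$ bound the norms of $\vec b\in\Int^d$ and of all transition costs. If $\cB$ has an accepting run of cost at least $\vec b$, then it has one with at most $(2N^2W)^{2^d}$ transitions.
\end{proposition}

This is proved in Appendix~\ref{app:short}. The procedure guesses a run of $\cB_0$ within this bound, with $N$ and $W$ as below. It starts in an initial state and proceeds one transition at a time, keeping only the current state, the cost so far and the number of steps. It accepts on reaching a final state with cost at least $\vec b$. By Step IV and Proposition~\ref{prop:short}, it can accept iff $S$ is feasible.

\smallskip
\noindent\emph{Complexity analysis.}
Let $n$ be the size of $S$. The numbers $k$, $d$ and $m$ are polynomial in $n$. The CEFA $\cA$ and the NFTs $R_j$ can be built in exponential time. Their sizes, and the norms of $\vec b$ and the $\vec c_i$, are bounded by some $K=2^{\mathrm{poly}(n)}$.

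Each use of Definition~\ref{def:pre} only forms pairs. Hence a state of $\cB_0$ is a nested tuple of at most $2^m$ states of $\cA$ and the NFTs, and a transition of $\cB_0$ is given by a nested tuple of at most $2^m$ of their transitions. Such tuples take exponential space. By following Definition~\ref{def:pre} recursively, we can check in exponential space whether a tuple is an initial state, a final state or a transition, and compute the endpoints and cost of a transition. Moreover, we may take $N=K^{2^m}$ and $W=2^mK$, so that
\[
\log_2\big((2N^2W)^{2^d}\big)=2^d\big(1+m+(2^{m+1}+1)\log_2K\big)\le2^{\mathrm{poly}(n)}.
\]
So the step counter has exponentially many bits. The same holds for the accumulated cost, whose norm grows by at most $W$ per step. The procedure thus runs in nondeterministic exponential space. By Savitch's theorem~\cite{Sav70}, nondeterministic and deterministic exponential space coincide, and Theorem~\ref{thm:main} follows.\qed

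\begin{remark}
The analysis in~\cite{CHH+20} needs functional transducers because it takes the pre-images of several constraints on one variable separately, which is sound only if they all refer to the same output. Here each output is written into the store once, and all later uses are copies of it.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have reproved the {\expspace} bound for path feasibility of {\slint}. The assertions become one automaton with polynomially many registers, and the assignments become a sequence of mirrors and transducers. Pre-images under these operations add no registers, so the pigeonhole principle suffices for the arithmetic.

\appendix

\section{Construction of an NFT for $\replaceall_{e,u}$}\label{app:replace}

We use the classical device of bracketing the matches~\cite{Kar96}. Let $\langle$ and $\rangle$ be new letters. A \emph{bracketing} of $y$ is a string in $(\Sigma\cup\langle\Lang(e)\rangle)^*$ that becomes $y$ when its brackets are erased. It is \emph{bad} if some occurrence in $y$ of a string of $\Lang(e)$
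\begin{itemize}
\item[(i)] starts at a letter outside the brackets, or
\item[(ii)] starts at the first letter of a bracketed factor and is longer than that factor.
\end{itemize}
Otherwise it is \emph{good}. Consider the scan that defines $\replaceall_{e,u}(y)$. If no match starts at the current position, no bracket can open there. If a match starts there, then in a good bracketing (i) forces a bracket to open and (ii) forces it to enclose the longest match. So $y$ has exactly one good bracketing, and it encloses the factors to be replaced.

An NFA with $O(|e|)$ states tests a bracketing for badness. It guesses where the offending occurrence starts and runs an NFA for $e$ from there, skipping brackets. In case (ii) it also checks that it reads a letter after a closing bracket. Complement this NFA and intersect it with an NFA for all bracketings. The result accepts the good bracketings and has $2^{O(|e|)}$ states, which we may assume record whether a bracket is open. Relabel its transitions: a letter $a$ becomes $a/a$ outside brackets and $a/\eps$ inside, $\langle$ and $\eps$ become $\eps/\eps$, and $\rangle$ becomes $\eps/u$. This is the required NFT.

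\section{Proof of Proposition~\ref{prop:pre}}\label{app:pre}

\begin{proof}
If two paths spell the same string, we can pad them with idle loops until their sequences of labels, including the labels $\eps$, are equal.

An accepting run of $\cA^{\cT}$ is a pair of accepting runs of $\cT$ and $\cA$ in which the sequence of output labels of the first is the sequence of labels of the second. It reads the input of the first and has the cost of the second. Conversely, by padding, any accepting run of $\cT$ with output $w'$ can be paired with any accepting run of $\cA$ on $w'$. Hence $\Lang(\cA^{\cT})=\cT^{-1}(\Lang(\cA))$.

An accepting run $(p_0,q_0)\to\cdots\to(p_l,q_l)$ of $\cA^\mu$ on $w$ unfolds into the accepting run
\[
p_0\to\cdots\to p_l=q_l\to\cdots\to q_0
\]
of $\cA$ on $ww^{(r)}$, which has the same cost. Conversely, split an accepting run of $\cA$ on $ww^{(r)}$ at a point where it has read $w$. The first part, and the second part traversed backwards, both spell $w$ and end in the same state. Padding and pairing them gives an accepting run of $\cA^\mu$ on $w$ of the same cost.\qed
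\end{proof}

\section{Proof of Proposition~\ref{prop:short}}\label{app:short}

\begin{lemma}\label{lem:groups}
Let $M\ge1$ be an integer. A finite list of vectors in $\Int^d$ of norm at most $M$ with sum $\vec0$ can be partitioned into groups of at most $(2M)^{2^d-1}$ vectors, each with sum $\vec0$.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, take singletons. For $d\ge1$, look first at the first coordinate alone. If the list has more than $2M$ members, pick $2M$ of them one at a time, taking a nonnegative entry when the running sum is at most $0$ and a negative entry otherwise. This is possible because the total is $0$. The $2M+1$ running sums, including the initial $0$, lie in $\{-M+1,\dots,M\}$, so two of them are equal. The members picked between these two form a nonempty \emph{block} of at most $2M$ vectors whose first coordinates sum to $0$. Remove this block and repeat. When at most $2M$ members remain, they form the last block.

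Replace each block by its sum and drop the first coordinate. This gives vectors in $\Int^{d-1}$ of norm at most $2M^2$ with sum $\vec0$. By induction, the blocks can be partitioned into zero-sum groups of at most $(4M^2)^{2^{d-1}-1}=(2M)^{2^d-2}$ blocks. Each group contains at most $(2M)^{2^d-1}$ of the original vectors.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:short}]
Let $\rho$ be an accepting run of cost at least $\vec b$. Cut it at the first visit to each state. This gives at most $N$ segments (the last possibly empty), and every visited state begins a segment. If the run has at least $N^2$ transitions, then some segment has at least $N$, and so contains a nonempty cycle of at most $N$ transitions. Delete this cycle. The endpoints of the segments survive, so the run is still accepting and visits the same set of states.

Repeating this, we obtain an accepting run $\rho_0$ with fewer than $N^2$ transitions and deleted cycles $\gamma_1,\dots,\gamma_s$. As $\rho_0$ visits every state of $\rho$, \emph{any} selection of these cycles can be inserted into $\rho_0$ to give an accepting run.

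Put $M=N^2W$. The vectors
\[
\cost(\rho_0)-\vec b,\quad\cost(\gamma_1),\ \dots,\ \cost(\gamma_s)
\]
have norm at most $M$, and their sum is $\cost(\rho)-\vec b\ge\vec0$. Append negated unit vectors to the list until its sum is $\vec0$, and apply Lemma~\ref{lem:groups}. Take the group that contains the first vector, and insert the cycles of this group into $\rho_0$. The group sums to $\vec0$ and its appended vectors are at most $\vec0$, so the new run has cost at least $\vec b$. Each member of the group accounts for at most $N^2$ transitions, so the run has at most $N^2(2M)^{2^d-1}\le(2N^2W)^{2^d}$ transitions.\qed
\end{proof}

\end{document}
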